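# Estimating an expectation when derivatives of the density are known at a point

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is known to lie in a Hölder ball of order $\beta$ near a point and to satisfy linear constraints on its derivatives at that point. We ask how much this helps in estimating the expectation of a function that is smooth near the point. We determine the second order term of the local minimax risk, with its exact constant, at densities that are positive at the point and lie strictly inside the ball. If the lowest constraint has order $j$, the constraints are worth a multiple of $n^{2(\beta-j)/(2\beta+1)}$ additional observations, unless an explicit coefficient vanishes. The constant is a least Fisher information in a white noise model. It is attained by subtracting nonlinear functions of kernel estimators of zero from the empirical estimator. With a linear correction of the same type, the best possible gain is smaller by a factor that exceeds one, is at most $\pi^{2(2j+1)/(2\beta+1)}$, and tends to $\pi^2$ as $\beta$ decreases to $j$.

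## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and suppose that something is known about the derivatives of $f$ at a point $x$, for example that $f'(x)=0$. Müller and Wefelmeyer (2014) turn such a *pointwise* constraint into a kernel estimator of zero and subtract a multiple of it from a kernel estimator of $f(x)$. Their model is the correction of an empirical estimator under a *moment* constraint, due to Levit (1975). They also point out, referring to Zhang (1998), that a moment constraint is of no first order use for estimating $f(x)$. One pairing is left over: a pointwise constraint, used for estimating an expectation $\tau=E[g(X)]$. We determine how far the method of estimated zeros goes in this problem, and show that no other method goes further.

The empirical estimator $\bar g=(1/n)\sum_i g(X_i)$ has variance $\sigma^2/n$ and remains efficient to first order. Assume that, near $x$, the function $g$ is smooth and $f$ has known Hölder order $\beta$ and constant $L$. Let $j$ be the order of the lowest constraint, and set
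$$h_n=\Big(\frac{f(x)}{nL^2}\Big)^{1/(2\beta+1)},\qquad \varepsilon_n=Lh_n^{\beta-j}.$$
These are the usual bandwidth and rate for estimating $f^{(j)}(x)$. We construct an estimator with mean squared error at most
$$\frac{\sigma^2}{n}-\frac{\Gamma\kappa^2+o(1)}{n^2\varepsilon_n^2}$$
when $f(x)>0$ (Theorem 1). Here $\Gamma$ is a positive constant, and $\kappa$ is the speed at which exponential tilting of $f$ by $g$ violates the lowest constraint. No estimator does better uniformly over any neighbourhood of such a density in the interior of the Hölder ball (Theorem 2). For $\kappa\ne0$ the deficiency of $\bar g$, in the sense of Hodges and Lehmann (1970), therefore grows like $n^{2(\beta-j)/(2\beta+1)}$. Without the constraint it is bounded.

An optimally weighted linear correction gives the right order but the wrong constant. Its constant is $1/R$, where $R$ is the minimax risk of kernel estimators of the $j$-th derivative in white noise (Theorem 3). We show in Proposition 1 that
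$$1<\Gamma R\le \pi^{2(2j+1)/(2\beta+1)},$$
and that $\Gamma R\to\pi^2$ as $\beta\downarrow j$. So if the highest derivative is known and there is little smoothness beyond it, linear corrections recover only about a tenth of the possible gain. The constant $\Gamma$ is the value of a variational problem; we have no closed form for it.

The constraint $f'(x)=0$ gives a clear contrast. For estimating $f(x)$ over a Hölder ball it leaves the minimax risk unchanged, for every $n$ (Remark 2). For estimating the mean it always has $\kappa=f(x)$, and it is worth a multiple of $n^{2/5}$ observations when $f'$ is Lipschitz and $f(x)>0$ (Example 1).

Second order minimax theory for parametric models goes back to Levit (1980) and Bickel (1981), where the constant $\pi^2$ appears for a bounded normal mean. Exact second order terms in infinite-dimensional models were obtained by Golubev and Levit (1996) for distribution functions, by Golubev and Härdle (2000) for partially linear models, and by Dalalyan, Golubev and Tsybakov (2006) for a shift. In those problems the second order term is driven by the smoothness of the unknown function and is attained by linear smoothing. In ours it is created by the constraint, and linear smoothing does not attain it. A second order advantage of nonlinear estimators has also been found, for randomised experiments, by Sudijono, Dobriban and Tchetgen Tchetgen (2026). We are not aware of earlier risk bounds for expectations under pointwise constraints.

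We borrow several ideas. Minimising Fisher information over a convex set of distributions is due to Huber (1964). The expression for the gain of a correction is that of Stein (1981). The bounds on $\Gamma R$ adapt the hardest one-dimensional subproblems of Donoho and Liu (1991). The last step of the lower bound is the van Trees argument; see Gill and Levit (1995). The main new work is to convert a least favourable prior on unbounded signals into a prior on densities that satisfy the constraints exactly, with asymptotically no increase in information.

We state the results in Section 2 and prove them in Section 3.

## 2 Results

Fix a compact interval $I$ with $x$ in its interior, a constant $L>0$, and $\beta=r+\alpha$ with $r\ge0$ an integer and $0<\alpha\le1$. For a function $u$ with $r$ continuous derivatives on an interval $J$ set
$$[u]_J=\sup_{s\ne t\in J}\frac{|u^{(r)}(s)-u^{(r)}(t)|}{|s-t|^\alpha},\qquad [u]=[u]_{\mathbb R}.$$
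By row reduction, any consistent nontrivial system of linear constraints on $f(x),\dots,f^{(r)}(x)$ can be written as
$$\ell_k(f)=f^{(k)}(x)+\sum_{m<k}a_{km}f^{(m)}(x)=a_k,\qquad k\in S,\tag{1}$$
where $S$ is a nonempty subset of $\{0,\dots,r\}$ and $a_{km}=0$ for $m\in S$. Let $j=\min S$.

Let $g$ be measurable on the real line and $r+1$ times continuously differentiable on $I$. The model $\mathcal F$ consists of all densities $f$ that satisfy (1), $[f]_I\le L$ and $\int g^2f<\infty$. Write
$$\tau(f)=\int gf,\qquad \sigma^2(f)=\int(g-\tau(f))^2f,\qquad \kappa(f)=\ell_j\big((g-\tau(f))f\big).$$
We use the subsets
$$\mathcal F_M=\Big\{f\in\mathcal F: f(x)\ge \frac1M,\ \int g^2f\le M\Big\},\qquad \mathcal U_\delta(f_0)=\Big\{f\in\mathcal F:\int(1+g^2)|f-f_0|\le\delta\Big\}.$$
The restrictions to $I$ of the densities in $\mathcal F$ are bounded in Hölder norm. Hence $f(x)$ and $\kappa(f)$ are bounded on $\mathcal F_M$, and continuous for the distance that defines $\mathcal U_\delta$. Define $h_n(f)$ and $\varepsilon_n(f)$ as in Section 1. The *gain* of an estimator $T$ is
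$$G_n(T,f)=n\sigma^2(f)-n^2E_f(T-\tau(f))^2 .$$
The gain of $\bar g$ is zero. A gain $G_n=o(n)$ corresponds to about $G_n/\sigma^2(f)$ additional observations.

The constants come from a white noise model. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb R)$, and $e_m(t)=t^m/m!$. Let $\mathcal H$ be the set of functions $\rho$ with $[\rho]\le1$ and $\rho(0)=\dots=\rho^{(r)}(0)=0$. Let $\mathcal K$ be the space of continuous, compactly supported kernels $K$ with $\langle K,e_m\rangle=0$ for all $m\in\{0,\dots,r\}\setminus S$. We observe
$$Y(K)=\langle K,\rho\rangle+W(K),$$
where $\rho\in\mathcal H$ and $W$ is standard Gaussian white noise. A *correction* is a statistic
$$\psi=\varphi(Y(K_1),\dots,Y(K_d)),\qquad K_1,\dots,K_d\in\mathcal K,$$
with $d$ arbitrary and $\varphi$ having bounded and continuous first and second derivatives. Its derivative in direction $e_j$ is $D\psi=\sum_l\langle K_l,e_j\rangle\,\partial_l\varphi$. Set
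$$G(\psi,\rho)=E_\rho[2D\psi-\psi^2],\qquad \Gamma=\sup_\psi\inf_{\rho\in\mathcal H}G(\psi,\rho).$$
By (6) below, $\Gamma$ is the least Fisher information for a shift in direction $e_j$ among all mixtures of the laws of $(Y(K))_{K\in\mathcal K}$. With $B(K)=\sup_{\rho\in\mathcal H}|\langle K,\rho\rangle|$, set also
$$R=\inf\{\|K\|^2+B(K)^2:K\in\mathcal K,\ \langle K,e_j\rangle=1\}.$$
Both constants depend only on $\beta$ and $S$.

Each correction gives an estimator of $\tau(f)$. Fix smooth functions $H_0,\dots,H_r$ supported in $[1,2]$ with $\langle H_m,e_k\rangle=\mathbf 1(m=k)$ for $0\le m,k\le r$. For $K\in\mathcal K$ and a bandwidth $b$ define
$$K^b=K+\sum_{k\in S}\langle K,e_k\rangle\sum_{m<k}a_{km}b^{k-m}H_m,$$
$$Z_n(K)=\frac1{Lb^\beta}\Big(\frac1{nb}\sum_{i=1}^nK^b\Big(\frac{X_i-x}b\Big)-\sum_{k\in S}a_kb^k\langle K,e_k\rangle\Big).$$
The expression in parentheses is a kernel estimator of zero. If (1) simply prescribes the values of some derivatives, then $K^b=K$. For a weight $c$, the corrected estimator is
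$$T_n(\psi,b,c)=\bar g-\frac{c}{nLb^{\beta-j}}\,\varphi(Z_n(K_1),\dots,Z_n(K_d)).$$

**Lemma 1.** *Fix a correction $\psi$ and $M>0$. Let $f_n\in\mathcal F_M$, let $c_n$ be bounded, and let $nb_n^{2\beta+1}$ be bounded away from $0$ and $\infty$. Then $\varepsilon_n(f_n)^2G_n(T_n(\psi,b_n,c_n),f_n)$ is bounded. If $b_n/h_n(f_n)\to1$, it equals*
$$E_{\rho_n}\big[2c_n\kappa(f_n)D\psi-c_n^2\psi^2\big]+o(1).$$
*Here $\rho_n\in\mathcal H$ satisfies $\rho_n(t)=(f_n-P_n)(x+b_nt)/(Lb_n^\beta)$ for $x+b_nt\in I$, and $P_n$ is the Taylor polynomial of $f_n$ of order $r$ at $x$.*

To compare $\Gamma$ and $R$, let $1-Q(q)$ denote the minimax quadratic risk for estimating $m\in[-q,q]$ from one $N(m,1)$ observation. Set $\gamma=(2j+1)/(2\beta+1)$.

**Proposition 1.** *We have $0<R<\infty$ and*
$$1<\sup_{q>0}\frac{q^{2\gamma}Q(q)}{\gamma^\gamma(1-\gamma)^{1-\gamma}}\le\Gamma R\le\pi^{2\gamma}.$$
*For fixed $j$, the product $\Gamma R$ tends to $1$ as $\beta\to\infty$, and to $\pi^2$ as $\beta\downarrow j$.*

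The next two theorems are our main results.

**Theorem 1.** *There is a sequence of estimators $T_n$, depending only on $g$, $x$, $I$, $\beta$, $L$ and the constraints, such that for every $M$,*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_M}\big(\varepsilon_n(f)^2G_n(T_n,f)-\Gamma\kappa(f)^2\big)\ge0 .$$

**Theorem 2.** *Let $f_0\in\mathcal F$ with $f_0(x)>0$ and $[f_0]_I<L$. Then, for every $\delta>0$,*
$$\limsup_{n\to\infty}\ \sup_T\ \inf_{f\in\mathcal U_\delta(f_0)}\varepsilon_n(f_0)^2G_n(T,f)\le\Gamma\kappa(f_0)^2,$$
*where the supremum is over all estimators.*

For such $f_0$ the two theorems give
$$\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \sup_T\ \inf_{f\in\mathcal U_\delta(f_0)}\varepsilon_n(f_0)^2G_n(T,f)=\Gamma\kappa(f_0)^2,$$
and the same with $\limsup$ in place of $\liminf$.

We turn to linear corrections $\psi=Y(K)$. These subtract a multiple of an estimated zero, as in Müller and Wefelmeyer (2014). A constant factor in the bandwidth can be absorbed in the kernel.

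**Theorem 3.** *Let $f_0$ be as in Theorem 2. For $K\in\mathcal K$ and real $c$ write $T_n^{K,c}=T_n(Y(K),h_n(f_0),c)$. Then*
$$\sup_{K,c}\ \lim_{\delta\to0}\ \limsup_{n\to\infty}\ \inf_{f\in\mathcal U_\delta(f_0)}\varepsilon_n(f_0)^2G_n(T_n^{K,c},f)=\frac{\kappa(f_0)^2}{R}.$$

By Proposition 1, this is strictly below the optimal gain whenever $\kappa(f_0)\neq0$, although the weight and bandwidth are allowed to depend on $f_0$.

**Remark 1.** (No constraint.) Suppose (1) is dropped from the model, and let $f_0$ be as in Theorem 2. The exponential family $f^s$ in Step 1 of the proof of Theorem 2 then lies in $\mathcal U_\delta(f_0)$ for $|s|\le w$, with $w>0$ independent of $n$. The van Trees inequality with prior density $w^{-1}\cos^2(\pi s/(2w))$ shows that the worst-case gain of any estimator is at most $\pi^2/w^2$. The unbounded gain in Theorem 1 is therefore due to the constraint, and cannot be had from smoothness alone. □

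**Remark 2.** (Estimating the density at a stationary point.) Let $I$ be symmetric about $x$ and $r\ge1$. Consider estimating $f(x)$ over all densities with $[f]_I\le L$. Reflect each observation about $x$ with probability $1/2$. This gives a sample from the symmetrised density, which is in the same class, has the same value at $x$, and has derivative zero there. Any estimator designed for the constraint $f'(x)=0$ can be applied to the new sample. Hence the minimax risks with and without this constraint are equal for every $n$. □

**Example 1.** (The mean; vanishing first derivative.) Let $g(y)=y$, $\beta=2$, and let the constraint be $f'(x)=0$. Then $\kappa(f)=f(x)$ and $\gamma=3/5$. The optimal gain is
$$\Gamma f(x)^{8/5}L^{-6/5}n^{2/5}.$$

The kernel $K(t)=\frac34t(1-|t|/2)_+$ has $\langle K,e_1\rangle=1$, $\|K\|^2=0.3$ and $B(K)\le\int|K|e_2=0.6$. Hence $R\le0.66$. Let $\eta$ be odd with $\eta'(0)=1$, and with $\eta''$ equal to $-1$ on $(0,1+2^{-1/2})$, to $1$ on $(1+2^{-1/2},1+2^{1/2})$, and to $0$ beyond. Then $[\eta]=1$ and $\|\eta\|^2<0.54$, so (5) below gives $1/R<1.54$.

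For $\varphi(z)=0.17\sinh(0.6z)$ and $Z\sim N(m,1)$, the expectation of $2\varphi'(Z)-\varphi(Z)^2$ is a concave function of $\cosh(0.6m)$. It exceeds $0.228$ at $m=0$ and $m=3$. By (7) below, $Q(3)>0.228$, and Proposition 1 gives $1.66<\Gamma R<3.95$. Thus
$$1.5<1/R<1.54,\qquad 2.5<\Gamma<6.1.$$
Nonlinear corrections increase the gain by at least 66 per cent. □

**Example 2.** (Maximum, inflection point, saddle point.) Let $g(y)=y$ and $\beta>2$. Suppose the constraint is $f'(x)=0$ and that $f_0''(x)<0$. All densities in $\mathcal F$ close to $f_0$ have a local maximum at $x$. So Theorem 2 also bounds the value of knowing that $x$ is a local maximum. For an inflection point, $f''(x)=0$, we have $\kappa(f)=2f'(x)$, and the gain has order $n^{2(\beta-2)/(2\beta+1)}$ if $f'(x)\neq0$. For a saddle point, $S=\{1,2\}$, we have $\kappa(f)=f(x)$ and order $n^{2(\beta-1)/(2\beta+1)}$. Here the second constraint enters only through $\Gamma$. □

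## 3 Proofs

We take $x=0$. For $k\in S$ fix a smooth, compactly supported function $\zeta_k$ that equals $e_k$ near $0$ and is orthogonal to $e_0,\dots,e_r$. It is obtained by cutting off $e_k$ and subtracting a linear combination of the $H_m$. We use the density $p_w(u)=w^{-1}\cos^2(\pi u/(2w))$ on $[-w,w]$, which has Fisher information $\pi^2/w^2$.

**Proof of Lemma 1.** We drop the index $n$ from $f,b,c$ and put $\varepsilon=Lb^{\beta-j}$. The function $\rho_n$ extends to an element of $\mathcal H$ by keeping its $r$-th derivative constant on either side of the given interval. The kernels $K^b$ have uniformly bounded support, and $K^b=K+O(b)$ uniformly. If $P_u$ is the Taylor polynomial of $u$ of order $r$ at $0$, the definition of $K^b$ gives
$$\int K^b(t)P_u(bt)\,dt=\sum_{k\in S}b^k\langle K,e_k\rangle\ell_k(u).\tag{2}$$
Also, $|u-P_u|(y)\le[u]_I|y|^\beta$ on $I$.

Up to a constant vector, $Z=(Z_n(K_l))_l$ is the sum of the independent vectors
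$$\xi_i=(nLb^{\beta+1})^{-1}\big(K_l^b(X_i/b)\big)_l .$$
We have $|\xi_i|=O(b^\beta)$ and $nE|\xi_1|^2=O(1)$. By (1) and (2), $EZ=(\langle K_l,\rho_n\rangle)_l+O(b)$, which is bounded. Hence $Z$ has bounded fourth moments. Its covariance matrix is
$$\frac{f(0)}{nL^2b^{2\beta+1}}\big(\langle K_l,K_m\rangle\big)_{l,m}+o(1).$$
If $b/h_n(f)\to1$, the Lindeberg theorem, applied along subsequences on which $EZ$ converges, gives
$$E\varphi(Z)^2=E_{\rho_n}\psi^2+o(1),\qquad \sum_l\langle K_l,e_j\rangle E\partial_l\varphi(Z)=E_{\rho_n}D\psi+o(1).\tag{3}$$

Write $\tilde g=g-\tau(f)$. By exchangeability,
$$\varepsilon^2G_n=2c\,\varepsilon nE[\tilde g(X_1)\varphi(Z)]-c^2E\varphi(Z)^2 .$$
Expand $\varphi$ about $Z-\xi_1$, which is independent of $X_1$. The constant term contributes zero. Since $\tilde g$ is bounded on $I$, the remainder contributes $O(\varepsilon nE|\xi_1|^2)=O(\varepsilon)$. For the linear term apply (2) to $u=\tilde gf$, whose Hölder norm on $I$ is bounded. We obtain
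$$\varepsilon nE[\tilde g(X_1)\xi_{1l}]=b^{-j}\int K_l^b(t)(\tilde gf)(bt)\,dt=\kappa(f)\langle K_l,e_j\rangle+O(b+b^{\beta-j}).$$
Therefore
$$\varepsilon^2G_n=2c\kappa(f)\sum_l\langle K_l,e_j\rangle E\partial_l\varphi(Z)-c^2E\varphi(Z)^2+o(1).\tag{4}$$
The right side is bounded, and (3) gives the expansion.

**Proof of Proposition 1.** Since $H_j\in\mathcal K$, we have $R<\infty$. Let $\eta\in L_2$ have $[\eta]<\infty$ and the same derivatives as $e_j$ at $0$ up to order $r$; one example is $\zeta_j$. Then $e_j-\eta\in[\eta]\mathcal H$, so $\langle K,e_j\rangle\le\|K\|\|\eta\|+B(K)[\eta]$. Hence
$$1/R\le\|\eta\|^2+[\eta]^2,\tag{5}$$
and $R>0$. For linear corrections,
$$\inf_\rho G(Y(K),\rho)=2\langle K,e_j\rangle-\|K\|^2-B(K)^2 .$$
The supremum of this over $\mathcal K$ is $1/R$.

We use the minimax theorem of Fan (1953). It says that minimum and supremum can be interchanged for a function that is convex and continuous in one argument, ranging over a compact convex set, and concave in the other, ranging over a convex set. The set $\mathcal H$ is compact under locally uniform convergence, so the priors on $\mathcal H$ form a weakly compact convex set. The function $G(\psi,\rho)$ is continuous in $\rho$ and concave in $\psi$. Hence
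$$\Gamma=\min_\nu\sup_\psi\int G(\psi,\rho)\,\nu(d\rho).\tag{6}$$
The same holds for linear corrections, with $1/R$ in place of $\Gamma$.

For $\lambda>0$ put $K_\lambda(t)=\lambda^{-j-1}K(t/\lambda)$. This scaling preserves $\mathcal K$ and $\langle K,e_j\rangle$, and
$$\|K_\lambda\|^2=\lambda^{-2j-1}\|K\|^2,\qquad B(K_\lambda)=\lambda^{\beta-j}B(K).$$

*Upper bound.* The linear version of (6) gives a prior $\nu$ with
$$2\langle K,e_j\rangle-\|K\|^2-\int\langle K,\rho\rangle^2\,\nu(d\rho)\le1/R,\qquad K\in\mathcal K.$$
By the Riesz theorem in $L_2(\mathbb R)\times L_2(\nu)$, there are $\eta$ and $v$ with $\|\eta\|^2+\int v^2d\nu\le1/R$ and
$$\langle K,e_j\rangle=\langle K,\eta\rangle+\int v(\rho)\langle K,\rho\rangle\,\nu(d\rho),\qquad K\in\mathcal K.$$
Let $\omega^2=\int v^2d\nu$. Since $\mathcal H$ is closed, convex and symmetric, the last integral is $\omega\langle K,\rho_0\rangle$ for some $\rho_0\in\mathcal H$ not depending on $K$.

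Apply this identity to $K_\lambda$ with $\lambda^{2\beta+1}=\pi^{-2}$. We get $\langle K,e_j\rangle=\langle K,\eta_1\rangle+\omega_1\langle K,\rho_1\rangle$ with $\rho_1\in\mathcal H$ and
$$\|\eta_1\|^2=\pi^{2\gamma}\|\eta\|^2,\qquad \pi^2\omega_1^2=\pi^{2\gamma}\omega^2.$$
Now take $\rho=U\rho_1$, where $U$ has density $p_1$. Integration by parts in $W$ and in $U$ gives
$$E[D\psi]=E\big[\psi\big(W(\eta_1)-\omega_1(p_1'/p_1)(U)\big)\big].$$
Hence $E[2D\psi-\psi^2]\le\|\eta_1\|^2+\pi^2\omega_1^2\le\pi^{2\gamma}/R$ for all $\psi$.

*Lower bound.* For $Z\sim N(m,1)$, Stein's identity gives
$$E[2\varphi'(Z)-\varphi(Z)^2]=1-E(Z-\varphi(Z)-m)^2.\tag{7}$$
The minimax estimator of $m\in[-q,q]$ is a posterior mean for a prior on $[-q,q]$. Its first two derivatives are posterior cumulants and hence bounded. Writing it as $Z-\varphi(Z)$, we obtain a function $\varphi$ that is allowed in a correction and for which (7) is at least $Q(q)$ on $[-q,q]$.

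Let $\langle K,e_j\rangle=1$. Then $B(K)>0$, since otherwise scaling would give $R=0$. Choose $\lambda$ such that $B(K_\lambda)=q\|K_\lambda\|$. Then $\|K_\lambda\|^2=C(K)q^{-2\gamma}$ with $C(K)=\|K\|^{2-2\gamma}B(K)^{2\gamma}$. Minimising $C(K)q^{-2\gamma}(1+q^2)$ over $q$ and $K$ shows that
$$\inf_K C(K)=\gamma^\gamma(1-\gamma)^{1-\gamma}R .$$
The correction $\psi=\varphi(Y(K_\lambda)/\|K_\lambda\|)/\|K_\lambda\|$ has $G(\psi,\rho)\ge q^{2\gamma}Q(q)/C(K)$ on $\mathcal H$. This proves the middle inequality.

The estimator $q^2Z/(1+q^2)$ has maximal risk $q^2/(1+q^2)$. Truncating it to $[-q,q]$ strictly lowers its risk at every $m\in[-q,q]$, and the risk is continuous. Hence $Q(q)>1/(1+q^2)$. The choice $q^2=\gamma/(1-\gamma)$ gives the strict inequality.

If $\beta\to\infty$, then $\gamma\to0$ and $\Gamma R\to1$. If $\beta\downarrow j$, then $\gamma\to1$, so $\liminf\Gamma R\ge q^2Q(q)$ for every $q$. Bickel (1981) shows that $q^2Q(q)\to\pi^2$ as $q\to\infty$. Together with the upper bound this gives $\Gamma R\to\pi^2$.

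**Proof of Theorem 1.** Fix $M$ and a correction $\psi$. Set aside the first $n_0=\lceil\log n\rceil$ observations. Use them to estimate $\tau(f)$ empirically, and $f^{(m)}(0)$ with kernel $H_m$ and bandwidth $n_0^{-1/(2\beta+1)}$, for $m=0,\dots,r$. These estimators are uniformly consistent on $\mathcal F_M$. By the Leibniz rule, $\kappa(f)$ is a polynomial in the estimated quantities. After truncation we obtain uniformly consistent estimators $\hat f(0)$ and $\hat\kappa$, taking values in compact subsets of $(0,\infty)$ and $\mathbb R$, respectively.

On the remaining $n'=n-n_0$ observations compute $T=T_{n'}(\psi,\hat b,\hat\kappa)$ with $\hat b^{2\beta+1}=\hat f(0)/(n'L^2)$. Apply Lemma 1 conditionally on the first $n_0$ observations. The normalised conditional gain is uniformly bounded. It is also at least $\kappa(f)^2\inf_\rho G(\psi,\rho)-o_P(1)$, uniformly on $\mathcal F_M$. Moreover,
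$$G_n(T,f)=(n/n')^2G_{n'}(T,f)+O(n_0),\qquad n_0\,\varepsilon_n(f)^2\to0.$$
Choosing $\psi$ nearly optimal, we obtain estimators $T_n^M$ with
$$\liminf_n\inf_{f\in\mathcal F_M}\big(\varepsilon_n(f)^2G_n(T_n^M,f)-\Gamma\kappa(f)^2\big)\ge-1/M.$$
The sets $\mathcal F_M$ increase with $M$. Take $T_n=T_n^{M_n}$ with $M_n\to\infty$ sufficiently slowly.

The proof of Theorem 2 needs two lemmas. The first says that cutting off on a logarithmic scale hardly increases the Hölder constant. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $N\ge3$ put $\chi_N(t)=\chi(\log|t|/\log N)$ and $\chi_N(0)=1$.

**Lemma 2.** *There is a constant $C$ such that, for all $N\ge3$, $\rho\in\mathcal H$ and $0\le m\le r$,*
$$[\chi_N\rho]\le1+\frac C{\log N},\qquad[(1-\chi_N)\rho]\le1+\frac C{\log N},\qquad[\chi_Ne_m]\le CN^{-\alpha}.$$

**Proof of Lemma 2.** We have $|\chi_N^{(k)}(t)|\le C|t|^{-k}/\log N$ for $1\le k\le r+1$, and $|\rho^{(r-k)}(t)|\le|t|^{k+\alpha}$ for $0\le k\le r$. Expand $(\chi_N\rho)^{(r)}$ by the Leibniz rule. Each term $\chi_N^{(k)}\rho^{(r-k)}$ with $k\ge1$ has derivative bounded by $C|t|^{\alpha-1}/\log N$. It is therefore Hölder of order $\alpha$ with constant $O(1/\log N)$. For the remaining term and $0<|s|\le|t|$,
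$$|(\chi_N\rho^{(r)})(t)-(\chi_N\rho^{(r)})(s)|\le|t-s|^\alpha+\frac{C|s|^\alpha}{\log N}\log\frac{|t|}{|s|}\le\Big(1+\frac{C}{\alpha\log N}\Big)|t-s|^\alpha .$$
The same argument applies to $1-\chi_N$. Finally, $(\chi_Ne_m)^{(r+1)}$ vanishes on $[-N,N]$ and is bounded by $C|t|^{-1}\le CN^{-\alpha}|t|^{\alpha-1}$ elsewhere.

The second lemma provides the prior. Put $\zeta=-\zeta_j$. Let $(\theta,\eta)$ be a random element of $\mathbb R\times L_2$, let $U$ have density $p=p_w$, and let $W$ be white noise, all three independent. Define
$$\vartheta=\theta+U,\qquad Y^*=\eta+U\zeta+W,\qquad V=\frac{p'}{p}(U)+W(\zeta),$$
$$J=E\big[E(V\mid\vartheta,Y^*)^2\big].$$
The law of $V$ does not depend on that of $(\theta,\eta)$.

**Lemma 3.** *For every $\delta>0$ there are $w>0$ and a pair $(\theta,\eta)$ with finitely many values such that $J\le\Gamma+\delta$ and the following holds. Each value of $\eta$ has compact support, is orthogonal to $e_0,\dots,e_r$, and satisfies*
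$$[\eta]+w[\zeta]<1,\qquad \eta^{(k)}(0)=-\theta\,\mathbf 1(k=j),\quad k\in S.\tag{8}$$

**Proof of Lemma 3.** Choose $a>0$ so small that $\lambda=(1+a^2)^{-1/2}$ satisfies $\Gamma/\lambda^2<\Gamma+\delta/3$. Choose $w$ with $w[\zeta]\le(1-\lambda)/4$.

*Step 1: compact support.* Let $\rho$ be drawn from a minimising prior in (6). Let $Y=\rho+W_0$, where $W_0,W_1,W_2$ are independent white noises, independent of $\rho$. Put $F=(\{0,\dots,r\}\setminus S)\cup\{j\}$ and
$$Z_m=Y(H_m)-W_1(H_m)/a,\quad m\in F,\qquad \hat P=\sum_{m\in F}Z_me_m .$$
Define
$$\theta=\lambda Z_j,\qquad\eta=\lambda\chi_N(\rho-\hat P).$$
This pair satisfies the equalities in (8). The process
$$W(K)=\lambda(W_0+aW_1)(\chi_NK)+W_2\big((1-\chi_N^2)^{1/2}K\big)$$
is white noise. It is independent of $(\rho,Z)$, because $W_0+aW_1$ is independent of $W_0-W_1/a$.

Let $K$ be continuous with compact support, and put $Y'(K)=\langle K,\eta\rangle+W(K)$. Up to terms involving only $W_1$ and $W_2$, we have $\theta=\lambda Y(H_j)$ and
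$$Y'(K)=\lambda Y\Big(\chi_NK-\sum_{m\in F}\langle\chi_NK,e_m\rangle H_m\Big).$$
The kernel on the right belongs to $\mathcal K$ and is orthogonal to $e_j$.

Consider a test function $\phi=\phi(\theta,Y'(K_1),\dots,Y'(K_d))$ that is bounded and has two bounded continuous derivatives. For fixed $W_1,W_2$, the statistic $\psi=\lambda\phi$ is a correction with $D\psi=\lambda^2\partial_1\phi$. By (6),
$$E[2\partial_1\phi-\phi^2]\le\Gamma/\lambda^2 .$$
The class of test functions is invariant under shifts of the arguments. Conditioning on $U$, we see that the inequality remains true with $(\vartheta,Y^*)$ in place of $(\theta,Y')$. For these arguments, integration by parts in $U$ and $W$ gives $E\partial_1\phi=-E[\phi V]$. The test functions are dense among the square-integrable functions of $(\vartheta,Y^*)$. Hence
$$J=\sup_\phi E[-2\phi V-\phi^2]\le\Gamma/\lambda^2\qquad\text{for every }N.$$

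*Step 2: the Hölder constant.* Let $A$ be the event $\max_m|Z_m|\le N^{\alpha/2}$. The law of $Z$ does not depend on $N$, so $P(A)\to1$. By Lemma 2, on $A$ we have $[\eta]\le\lambda+(1-\lambda)/4$ for large $N$.

We replace the law of $(\theta,\eta)$ by its conditional law given $A$. To bound the effect on $J$, let $V_M$ be $V$ truncated at $\pm M$. Under either law, replacing $V$ by $V_M$ changes $J^{1/2}$ by at most $(E(V-V_M)^2)^{1/2}$. This bound does not depend on $N$. Furthermore,
$$E\big[E(V_M\mid\vartheta,Y^*)^2\big]=\sup_{|\phi|\le M}E[2\phi V_M-\phi^2],$$
with $\phi$ ranging over measurable functions of $(\vartheta,Y^*)$. Conditioning on $A$ changes the right side by at most $6M^2P(A^c)$. Choosing first $M$ and then $N$ large, we obtain $J\le\Gamma+2\delta/3$ under the conditional law.

*Step 3: finitely many values and vanishing moments.* By separability, $(\theta,\eta)$ is an almost sure limit in $\mathbb R\times L_2$ of finitely valued pairs with values in its range. Replace each value $\eta$ of such a pair by
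$$\eta-\sum_{m=0}^r\langle\eta,e_m\rangle\,z^{-m-1}H_m(\cdot/z).$$
The new function is orthogonal to $e_0,\dots,e_r$ and unchanged near $0$. As $z\to\infty$, the change tends to zero both in $\|\cdot\|$ and in $[\,\cdot\,]$. We thus obtain pairs that have all the required properties, except possibly the bound on $J$, and that converge almost surely to $(\theta,\eta)$. It remains to show that $J$ is upper semicontinuous along this sequence.

As reference measure for $(\vartheta,Y^*)$ take the product of Lebesgue measure and the law of white noise. Write $\eta_\vartheta=\eta+(\vartheta-\theta)\zeta$. Given $(\theta,\eta)$, the density of $(\vartheta,Y^*)$ and the value of $V$ are
$$q=p(\vartheta-\theta)\exp\big(Y^*(\eta_\vartheta)-\tfrac12\|\eta_\vartheta\|^2\big),\qquad V=\frac{p'}p(\vartheta-\theta)+Y^*(\zeta)-\langle\eta_\vartheta,\zeta\rangle.\tag{9}$$
For $m=0,1,2$, the function $qV^m$ is continuous in measure as a function of $(\theta,\eta)$, and its $L_1$ norm is the constant $E|V|^m$. Hence it is continuous in $L_1$. Its average $q_m$ over $(\theta,\eta)$ therefore converges in $L_1$ along our sequence. We have
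$$EV^2-J=E\operatorname{Var}(V\mid\vartheta,Y^*)=\int\big(q_2-q_1^2/q_0\big),$$
where the integrand is nonnegative and is taken as zero where $q_0=0$. Fatou's lemma, applied along almost everywhere convergent subsequences, gives the upper semicontinuity.

**Proof of Theorem 2.** If $\sigma^2(f_0)=0$, then $G_n(T,f_0)\le0$ and there is nothing to prove. Assume $\sigma^2(f_0)>0$. Write $h=h_n(f_0)$ and $\varepsilon=\varepsilon_n(f_0)$.

*Step 1: a convenient centre.* Let $P$ be the Taylor polynomial of $f_0$ of order $r$ at $0$. Let $H$ be a smooth density supported in a compact subinterval of $I\setminus\{0\}$ on which $f_0>0$. Put
$$f_1=\big(f_0-\chi_N(\cdot/b)(f_0-P)\big)\mathbf 1_{I\cup\{|g|\le M\}}+zH,$$
where $z$ is determined by $\int f_1=1$. Take $N$ large, then $b$ small and $M$ large. Then $z$ is small, and $f_1$ is a density. Lemma 2 and the scale invariance of $\mathcal H$ give $[f_1]_I<L$. Also, $f_1=P$ near $0$, and $g$ is bounded on $\{f_1>0\}$. Thus $f_1\in\mathcal F$ and $f_1(0)=f_0(0)$. We can make $f_1$ as close to $f_0$ as we please, and hence $\kappa(f_1)$ as close to $\kappa(f_0)$. In particular we may assume $f_1\in\mathcal U_{\delta/2}(f_0)$ and $\sigma^2(f_1)>0$.

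Let $f^s=f_1e^{sg}/\int f_1e^{sg}$ and $\mu(s)=\tau(f^s)$. Then $\mu'(s)=\sigma^2(f^s)$ and $[f^s-f_1]_I=O(s)$.

Suppose that $s_n\to0$ and that the functions $\eta_n$ have support in a fixed compact set, with $\int\eta_n=0$ and $\limsup[\eta_n]<1$. We claim that, for large $n$,
$$f^{s_n}+Lh^\beta\eta_n(\cdot/h)\quad\text{is a density with }[\,\cdot\,]_I<L.\tag{10}$$
Positivity near $0$ follows from $f_1(0)>0$. Consider the Hölder quotient of $f_1+Lh^\beta\eta_n(\cdot/h)$. If both points lie in the interval on which $f_1=P$, it is at most $L[\eta_n]$. If both lie outside the support of the perturbation, it is at most $[f_1]_I$. Otherwise the points are a fixed distance apart, and it is at most $[f_1]_I+O(h^\alpha)$. Since $[f^{s_n}-f_1]_I\to0$, this proves (10).

*Step 2: the submodel.* If $\kappa(f_1)\ne0$, put $\bar\kappa=\kappa(f_1)$ and take $(\theta,\eta)$ and $w$ from Lemma 3. If $\kappa(f_1)=0$, put $\bar\kappa=1$, take $\theta=0$ and $\eta=0$, replace $\zeta$ by $0$, and take $w$ large; then $J=\pi^2/w^2$. In either case it suffices to prove that the limit superior in the theorem is at most $\bar\kappa^2J$.

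Put $c=\varepsilon/\bar\kappa$, $s=c\vartheta$ and $\eta_\vartheta=\eta+(\vartheta-\theta)\zeta$. Given $(\theta,\eta,\vartheta)$, draw the sample from
$$f=f^s+u,\qquad u=Lh^\beta\Big(\eta_\vartheta+\sum_{k\in S}d_k\zeta_k\Big)(\cdot/h),$$
where
$$d_k=-\frac{\ell_k(f^s)-a_k}{Lh^{\beta-k}}-\eta_\vartheta^{(k)}(0)-\sum_{m<k}a_{km}h^{k-m}\eta_\vartheta^{(m)}(0).$$
This choice makes (1) hold exactly.

The function $s\mapsto\ell_k(f^s)-a_k$ is smooth and vanishes at $0$. For $k=j$ its derivative at $0$ is $\kappa(f_1)$. Together with (8), this shows that $d_j=O(\varepsilon+h)$ and that $d_k=O(h)$ for $k>j$. The same bounds hold for the derivatives with respect to $\vartheta$. All bounds here and below are uniform over the support of the prior. By (10), $f\in\mathcal U_\delta(f_0)$ for large $n$.

A dot denotes differentiation in $\vartheta$. Both $u$ and $\dot u$ are orthogonal to polynomials of degree at most $r$. By Taylor expansion, their integrals against $g$ and $g^2$ are $O(\omega)$, where $\omega=h^{\beta+r+2}$. In particular,
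$$\tau(f)=\mu(s)+O(\omega),\qquad\sigma^2(f)=\sigma^2(f^s)+O(\omega).\tag{11}$$
These errors will be negligible because
$$n\varepsilon\omega=O(h^{r+1-j})\to0.\tag{12}$$

*Step 3: the information.* We have
$$\dot f/f=c(g-\mu(s))+v/f,\qquad v=\dot u-c(g-\mu(s))u .$$
The function $v$ is supported in an interval of length $O(h)$, on which $v=Lh^\beta(\zeta(\cdot/h)+o(1))$. Since $nL^2h^{2\beta+1}=f_0(0)$, we get $n\int v^2/f\to\|\zeta\|^2$. Also $\int v=O(\varepsilon\omega)$ and $\int(g-\mu(s))v=O(\omega)$.

The score for $\vartheta$, when $(\theta,\eta)$ is given, is
$$\Delta=c\sum_{i=1}^n(g(X_i)-\mu(s))+V_n,\qquad V_n=\frac{p'}p(\vartheta-\theta)+\sum_{i=1}^n\frac vf(X_i).$$
From now on, $E$ includes the prior. Put $\bar\sigma^2=E\sigma^2(f^s)$. By (12), $EV_n^2=O(1)$ and
$$E\Delta^2=\frac{\pi^2}{w^2}+nE\int\frac{\dot f^2}f=nc^2\bar\sigma^2+EV^2+o(1).$$
Let $\bar\Delta=E(\Delta\mid\vartheta,X)$, where $X$ is the sample. Since $\Delta-V_n$ is a function of $(\vartheta,X)$,
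$$E(\Delta-\bar\Delta)^2=E\operatorname{Var}(V_n\mid\vartheta,X)=O(1).\tag{13}$$

We need a lower bound for (13). Fix $\vartheta$. Index by $l$ the values of $(\theta,\eta)$ with $|\vartheta-\theta|<w$, and let $\nu_l$ be their probabilities. Take $f^s$ as the reference density of the observations. The ratios $u_l/f^s$ and $v_l/f^s$ are uniformly $O(h^\beta)$, and $n\int v_l\to0$. The Lindeberg theorem and the law of large numbers give, jointly in $l$,
$$\log\Lambda_l=\sum_{i=1}^n\log\Big(1+\frac{u_l}{f^s}(X_i)\Big)\Rightarrow Y^*(\eta_{l\vartheta})-\tfrac12\|\eta_{l\vartheta}\|^2,$$
$$\sum_{i=1}^n\frac{v_l}{f^s+u_l}(X_i)=\sum_{i=1}^n\frac{v_l}{f^s}(X_i)-\sum_{i=1}^n\frac{v_lu_l}{(f^s)^2}(X_i)+o_P(1)\Rightarrow Y^*(\zeta)-\langle\eta_{l\vartheta},\zeta\rangle,$$
where $Y^*$ is white noise. These limits are the expressions in (9). With $y_l=\nu_l\,p(\vartheta-\theta_l)\Lambda_l$ we have
$$E\operatorname{Var}(V_n\mid\vartheta,X)=\int E_{f^s}\bigg[\frac{\sum_{l,m}y_ly_m(V_{nl}-V_{nm})^2}{2\sum_ly_l}\bigg]\,d\vartheta .$$
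The same formula holds in the white noise model. The expression in brackets is a nonnegative continuous function of a weakly convergent vector. Fatou's lemma, applied to the expectation and then to the integral, shows that the limit inferior of (13) is at least $EV^2-J$. Hence
$$E\bar\Delta^2\le nc^2\bar\sigma^2+J+o(1).\tag{14}$$

*Step 4: the risk.* Let $T$ be an estimator with finite Bayes risk. Since $T-\mu(s)$ is a function of $(\vartheta,X)$, integration by parts in $\vartheta$ gives
$$E[(T-\mu(s))\bar\Delta]=E[(T-\mu(s))\Delta]=c\bar\sigma^2 .$$
The conditional mean of $\Delta$ given $(\theta,\eta,\vartheta)$ is $(p'/p)(U)$. By (11) and (13),
$$E[(\tau(f)-\mu(s))\bar\Delta]=E\Big[(\tau(f)-\mu(s))\Big(\frac{p'}p(U)+\bar\Delta-\Delta\Big)\Big]=O(\omega).$$
The Cauchy–Schwarz inequality and (14) now yield
$$n^2E(T-\tau(f))^2\ge\frac{n^2(c\bar\sigma^2+O(\omega))^2}{nc^2\bar\sigma^2+J+o(1)}\ge n\bar\sigma^2-\frac{J+o(1)}{c^2}-O\Big(\frac{n\omega}{\varepsilon}\Big).$$
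The error terms do not depend on $T$. With (11) and (12) we obtain $\varepsilon^2E\,G_n(T,f)\le\bar\kappa^2J+o(1)$. The infimum over $\mathcal U_\delta(f_0)$ is at most this average, which completes the proof.

**Proof of Theorem 3.** Fix $K$ and $c$, and put
$$g_{K,c}=2c\kappa(f_0)\langle K,e_j\rangle-c^2\big(\|K\|^2+B(K)^2\big).$$
The supremum of $g_{K,c}$ over $K$ and $c$ is $\kappa(f_0)^2/R$. Lemma 1, applied to sequences $f_n\to f_0$, shows that the iterated limit in the theorem is at least $g_{K,c}$.

For the converse, let $\rho\in\mathcal H$ and $0<\lambda<1$. Take $\lambda\chi_N\rho$ with $N$ large, and subtract a multiple of $H_0(\cdot/z)$ with $z$ large to make the integral zero. By Lemma 2 we obtain a compactly supported function $\eta$ with $[\eta]<1$ and $\int\eta=0$ that equals $\lambda\rho$ on an interval around $0$ containing the support of $K$.

Let $f_1$ and $h$ be as in the proof of Theorem 2, and put $f_n=f_1+Lh^\beta\eta(\cdot/h)$. This function has the same derivatives at $0$ as $f_0$ up to order $r$. By (10), it lies in $\mathcal U_\delta(f_0)$ for large $n$. The function $\rho_n$ of Lemma 1 then equals $\lambda\rho$ on the support of $K$. Hence
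$$\varepsilon_n(f_0)^2G_n(T_n^{K,c},f_n)\to2c\kappa(f_1)\langle K,e_j\rangle-c^2\big(\|K\|^2+\lambda^2\langle K,\rho\rangle^2\big).$$
Letting $f_1\to f_0$ and $\lambda\to1$, and taking the infimum over $\rho$, we obtain the upper bound $g_{K,c}$.
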